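# Sequential Relay Announcements Suffice for Near-Minimax Regret in Collision-Free Multi-User Bandits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In timer-based relay selection, each of $M$ users announces one of $K$ relays per slot, hears the other announcements, and observes only its own reward. We ask whether this exchange alone lets the users learn as fast as a central controller. For worst-case regret the answer is yes, up to logarithmic factors. Let the rewards be arbitrary and user-dependent, but fixed in advance. For every known set of permitted assignments, horizon $T$ and budget $S$, there is a protocol that never leaves the set and has regret $\tilde O(\sqrt{MKT(M+S)})$ against every schedule with at most $S$ individual relay changes. It needs no shared randomness, and its timers depend only on public information. For one-to-one assignments, a central controller obeys a matching lower bound. If the rewards react to past announcements, a secret shared key gives pseudo-regret $\tilde O(M\sqrt{KT})$ against a fixed assignment. The users hide reward reports in the randomness of their choices, and a new information inequality shows that this randomness always has enough capacity. The protocols are obtained through the minimax theorem and are not claimed to be computationally efficient.

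**INDEX TERMS** Multi-user multi-armed bandit, distributed relay selection, back-off timer, implicit communication, minimax regret.

## I. INTRODUCTION

Underwater acoustic links change quickly, and control traffic on them is expensive. Sources that share relays must therefore learn a good assignment while saying very little. Li *et al.* [1] proposed an economical interface for this task. When a user's back-off timer expires, it broadcasts the pair ⟨user, relay⟩, and later users avoid that relay. There are no collisions, and no reward is ever transmitted.

Their aim was to match a centralized optimizer, even in a changing environment. Their timers are driven by upper confidence bound (UCB) indices and compute a greedy matching. This can have linear regret against the maximum-weight matching (Section VI-C). The underlying question therefore remains: can *any* protocol reach centralized performance over this interface? There are three obstacles.

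1) A user can convey information only by choosing among relays. Earlier announcements may leave it no choice, especially when interference restricts the permitted assignments.
2) A slot devoted to signalling can cost $M$ in regret, and in a changing environment the need to signal never ends.
3) As learning succeeds, the choices become predictable and carry less information.

We let the users sample from a common posterior, and we encode reward bits in the sample without changing its distribution. The capacity of this channel is governed by the entropy of the posterior, which also measures how much is left to learn. The main work is to show that these two effects cancel for every pattern of dependence among users.

The contributions are as follows, with $L=2\ln(2MKT)$.

- For any set of permitted assignments, rewards fixed in advance, and known $T$ and $S$, we obtain regret at most $90L^3\sqrt{MKT(M+S)}$ without shared randomness (Theorem 1). There is no additive term and no requirement that $T$ be large.
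- For rewards that react to the users' past choices, we obtain pseudo-regret at most $320L^5M\sqrt{KT}$ against a fixed assignment, using a secret key (Theorem 2).
- For one-to-one assignments, both rates are optimal up to logarithms, even for a central controller (Theorem 3). A fixed speaking order, or simultaneous announcements, can force linear regret (Proposition 1).

Section II reviews earlier work and Section III gives the model. Sections IV and V present and analyze the two protocols. Section VI treats overhead and lower bounds, and Section VII concludes.

## II. RELATED WORK

Leshem *et al.* [2] used carrier sensing to compute stable matchings. Naparstek and Leshem [3] combined it with an iterated auction to find optimal assignments for known rewards. Gai *et al.* [4] formulated assignment learning as a combinatorial bandit. For arbitrary rewards and a fixed benchmark, the centralized algorithm of Audibert *et al.* [5] has regret $O(M\sqrt{KT})$.

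Decentralized users can communicate through deliberate collisions [6]. In this way Shi *et al.* [7] obtained regret $O(M\sqrt{KT\log T})$ for user-dependent rewards. This is the closest guarantee to ours, but it requires stationary stochastic rewards. Ghosh *et al.* [8] treated changing rewards with the stable matching as benchmark.

For adversarial rewards common to all users, Alatur *et al.* [9] obtained order $T^{2/3}$, and Bubeck *et al.* [10] obtained order $\sqrt T$ for two users, both up to logarithms. Gan [11] recently obtained $\tilde O(M^{3/2}\sqrt{KT})$ without collision information, a factor $M$ above the centralized rate of that problem. Reference [10] also asked about multi-player combinatorial semi-bandits. Users in [6], [7], [9]–[11] do not hear announcements, so our results do not subsume theirs. We know of no earlier protocol without reward messages that attains the centralized dependence on $M$, $K$, $T$ and $S$ for arbitrary user-dependent rewards.

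Several of our tools are borrowed. Communication through actions, limited by their entropy, appears in [12], [13]. Hiding bits in samples from a prescribed law is standard in steganography [14]. The information-theoretic analysis of posterior sampling is due to Russo and Van Roy [15]. It was combined with minimax duality in [16] and with coordinate entropies in [17]. Our multiscale decomposition is related to information chaining [18] and to conditioning on random coordinates [19]. Lemma 3 adapts the sampling argument behind PAC-Bayesian margin bounds [20]. The new ingredients are the inequality of Lemma 4 and the report schemes matched to it.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

There are $M\ge1$ users, $K\ge2$ relays and $T\ge2$ slots. A known nonempty set $\mathcal A\subseteq[K]^M$ lists the permitted assignments. In [1], $\mathcal A$ is the set of one-to-one assignments. A general $\mathcal A$ can also express relay capacities and interference.

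In slot $t$, the environment first fixes $r_t\in[0,1]^{M\times K}$. The users then announce their relays one at a time, and everyone hears every announcement. User $m$ announces $a_{t,m}$ and, after all have spoken, privately observes $r_t(m,a_{t,m})$.

A choice may depend on all preceding announcements, the user's own past rewards and private coins, and a shared random key if there is one. The speaking order may depend only on the announcements of earlier slots and the key. Timing therefore conveys no private information. A protocol is *admissible* if $a_t\in\mathcal A$ always, whatever the rewards.

Write $r_t(a)=\sum_m r_t(m,a_m)$, and let $d_H$ be Hamming distance. For an integer $0\le S\le M(T-1)$, let $\mathcal A_S$ be the set of schedules $(x_1,\dots,x_T)\in\mathcal A^T$ with $\sum_{t\ge2}d_H(x_{t-1},x_t)\le S$. An *oblivious* environment fixes all rewards in advance, and the regret is

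$$\mathfrak R_1(S)=\sup_{r_1,\dots,r_T}\ \max_{x\in\mathcal A_S}\ \mathbb E\sum_{t=1}^T\big[r_t(x_t)-r_t(a_t)\big].\tag{1}$$

A *reactive* environment chooses $r_t$ as a possibly random function of the ordered announcements of earlier slots. It does not see the key. The pseudo-regret is

$$\mathfrak R_2=\sup_{\text{environment}}\ \max_{x\in\mathcal A}\ \mathbb E\sum_{t=1}^T\big[r_t(x)-r_t(a_t)\big].\tag{2}$$

**TABLE 1.** Notation.

| Symbol | Meaning |
|---|---|
| $L$ | $2\ln(2MKT)$, so $L\ge4$ |
| $J$ | number of levels, $\lfloor\log_2M\rfloor+1\le L$ |
| $n_i$ | $2^i-1$ for $0\le i<J$, and $n_J=M$ |
| $H$, $I$, KL | entropy, mutual information and divergence, in nats |
| $x_B$ | the coordinates of $x$ in the set $B$ |
| $B$, $D$ | users invited to report, and users who succeed |

## IV. CS-MAB: CHOICE-SIGNALLING MULTI-USER MAB FOR RELAY SELECTION

### A. BAYESIAN FORMULATION

This subsection applies to both kinds of environment. Each user replaces an observed reward by a random bit with that mean. This is equivalent to the environment rounding the whole matrix, and it preserves expected regret. We may therefore assume binary rewards, written $R_t$.

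There are now finitely many deterministic admissible protocols. There are also finitely many pairs $\omega$ consisting of a deterministic environment and a benchmark $(X_1,\dots,X_T)$, which is constant in the reactive case. By the minimax theorem, it suffices to bound the expected regret for each known prior on $\omega$. Some mixture of deterministic protocols, selected by the key, then meets the same bound for every $\omega$.

Fix a prior. The *record* consists of all announcements and all shared draws used so far. Let $P_t$ be the law of $\omega$ given the record before slot $t$. On a record of probability zero, the users keep their previous law, which preserves admissibility.

> **Algorithm 1** CS-MAB
>
> 1. Slot 1 is *free*.
> 2. In a free slot $t$, let $p$ be the law of $X_t$ under $P_t$. Draw $a\sim p$ with shared randomness and announce it. User $m$ observes $Y_m=R_t(m,a_m)$.
> 3. After a free slot, a fresh shared fair coin decides whether the next slot is free or is a *report slot*.
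> 4. In a report slot, run the report subroutine with $(p,a,Y)$. The rewards of this slot are not used for learning, and the next slot is free.

A free slot does not change the posterior. For the analysis, we allow a report in a fictitious slot $T+1$. Define

$$g_t=\sum_{m,k}\operatorname{Cov}_{P_t}\big(\mathbf 1\{X_{t,m}=k\},R_t(m,k)\big).\tag{3}$$

This is a function of the record before slot $t$. If that slot is free, $g_t$ is its conditional expected regret.

**Lemma 1:** Suppose that, for each $t\ge2$,

$$\mathbb E\big[\mathbf 1_{\{t\text{ report}\}}(R_t(X_t)-R_t(a_t))\big]\le\mathbb E\big[\mathbf 1_{\{t\text{ report}\}}(g_t+d_H(X_{t-1},X_t))\big].\tag{4}$$

Then the expected regret is at most $S+2\,\mathbb E\sum_{t\text{ free}}g_t^+$, where $g^+=\max\{g,0\}$.

*Proof:* The coin is independent of the record. Hence $\mathbb E[\mathbf 1_{\{t\text{ report}\}}g_t]=\mathbb E[\mathbf 1_{\{t-1,\,t\text{ free}\}}g_t]\le\mathbb E[\mathbf 1_{\{t\text{ free}\}}g_t^+]$. Sum over $t$ and add the free slots. ∎

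### B. GIBBS REPORT SCHEME

For the rest of this section the environment is oblivious. A report slot performs one lazy Gibbs sweep over a random group of users. Each decision to move or stay carries one reward bit.

> **Algorithm 2** Gibbs Report Subroutine (all draws are shared)
>
> 1. Draw a uniform level $i\in\{0,\dots,J-1\}$ and a uniform set $B$ of $2^i$ users. Set $b_B=a_B$.
> 2. For each $m\in B$ in increasing order, draw $k'$ from the conditional law under $p$ of coordinate $m$, given $b_{B\setminus m}$.
>    - If $k'=a_m$, user $m$ announces $a_m$.
>    - Otherwise put $m$ in $D$ and draw a fair bit $\kappa_m$. User $m$ announces $a_m$ if $Y_m\oplus\kappa_m=0$, and $k'$ if not.
>    - Set $b_m$ to the announced relay.
> 3. Complete $b$ by a draw from $p$ given $b_B$. The other users announce their coordinates.

Everyone can decode $Y_m$ for $m\in D$. Write

$$O=\big(a,B,D,(Y_m)_{m\in D}\big).\tag{5}$$

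**Lemma 2:** Algorithm 2 is admissible and satisfies (4). Condition on the record before a free slot $t$, and on a level-$i$ report following it. Then $(a,B,D)$ is independent of $\omega$, and the new posterior is the law of $\omega$ given $O$. Moreover, for $m\in B$,

$$\Pr(m\in D,\,a_m=k\mid B)=\mathbb E\operatorname{Var}\big(\mathbf 1\{X_{t,m}=k\}\mid X_{t,B\setminus m}\big).\tag{6}$$

*Proof:* Whatever the bits, $b_B$ stays in the support of the marginal $p_B$. Thus $b\in\mathcal A$.

Given $\omega$ and all earlier draws, each move bit $Y_m\oplus\kappa_m$ is fair. So the collection $\eta$ formed by $a$, $B$, the proposals, the move bits and $b$ is independent of $\omega$. The record of the two slots is equivalent to $(\eta,Y_D)$. Conditioning on it, like conditioning on $O$, restricts $\omega$ to the event that the reported entries of $R_t$ have their reported values.

Each step is a lazy Gibbs update and preserves $p_B$. At the turn of user $m$, we therefore have $b_B\sim p_B$, and still $b_m=a_m$. Given $b_{B\setminus m}$, the values $b_m$ and $k'$ are independent with the same law. This proves (6).

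Finally, $b$ has the law of $X_t$ and is independent of $\omega$. Replacing that law by the law of $X_{t+1}$ changes its expected reward in slot $t+1$ by at most $\mathbb E\,d_H(X_t,X_{t+1})$. Since $P_{t+1}=P_t$ and $R_{t+1}$ is a function of $\omega$ alone, (4) follows. ∎

### C. INFORMATION CARRIED BY A REPORT

The set $D$ may be very small, and its members may be strongly correlated. We now bound regret by the information that it nevertheless supplies.

For $s,u\in[0,1]$, let

$$d(s,u)^2=(\sqrt s-\sqrt u)^2+(\sqrt{1-s}-\sqrt{1-u})^2.$$

This Hellinger distance is a metric bounded by $\sqrt2$. Its square is jointly convex and is at most the divergence between the two Bernoulli laws. Also,

$$(s-u)^2\le d(s,u)^2\,\big(8u(1-u)+2|s-u|\big).\tag{7}$$

To see this, assume $u\le1/2$ by symmetry and use $(\sqrt s+\sqrt u)^2\le4u+2|s-u|$.

If $\bar f$ is the average of $N$ independent $[0,1]$ variables of mean $u$, the divergence form of Hoeffding's bound [21, Thm. 1] gives

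$$\Pr\big(d(\bar f,u)\ge r\big)\le2e^{-Nr^2}.\tag{8}$$

The next lemma says that an observation tailored to a random group $B$ cannot be much more informative about $B$ than about other users, unless its total information is large.

**Lemma 3:** Let $G,W,O$ be finite random variables. Let $B$ be a uniform $n$-subset of $[M]$ that is independent of $G$ and is a function of $O$. For functions $f_m=f_m(G,W)\in[0,1]$, put $d_m=d(\mathbb E[f_m|G,O],\mathbb E[f_m|G])$. Then

$$\mathbb E\sum_{m\in B}d_m^2\le\frac{64n}M\,\mathbb E\sum_{m=1}^Md_m^2+40L^2I(W;O|G)+17ne^{-L}.$$

*Proof:* Write $I_0=I(W;O|G)$. Fix $0<r\le\sqrt2$, and let $N=\lceil16L/r^2\rceil\le17L/r^2$. Draw $W^1,\dots,W^N$ independently from the law of $W$ given $(G,O)$, and put $U=(G,W^1,\dots,W^N)$. Conditional independence gives

$$I(B;U)\le I(O;W^1,\dots,W^N\mid G)\le NI_0.$$

Let $\bar f_m=N^{-1}\sum_jf_m(G,W^j)$ and $\phi_m=\mathbf 1\{d(\bar f_m,\mathbb E[f_m|G])\ge r/2\}$. Each $\phi_m$ is a function of $U$. Apply (8) with radius $r/4$, conditionally on $(G,O)$.

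- If $d_m\ge r$, then $\phi_m=1$ with probability at least $1-2e^{-L}\ge1/2$.
- If $d_m<r/4$, then $\phi_m=1$ with probability at most $2e^{-L}$.

Put $F=\sum_{m\in B}\phi_m-\frac{2n}M\sum_m\phi_m$. Exponential moments under sampling without replacement are at most those under sampling with replacement [21, Thm. 4]. Since $e-1<2$, we have $\mathbb Ee^F\le1$ under the product of the laws of $B$ and $U$. The variational formula for divergence then gives $\mathbb EF\le I(B;U)$ under their joint law. Consequently,

$$\mathbb E\#\{m\in B:d_m\ge r\}\le\frac{4n}M\,\mathbb E\#\{m:d_m\ge r/4\}+\frac{34LI_0}{r^2}+8ne^{-L}.$$

Multiply by $2r$ and integrate over $[e^{-L/2},\sqrt2]$. The left side becomes at least $\mathbb E\sum_{m\in B}d_m^2-ne^{-L}$. The three terms on the right become at most $\frac{64n}M\mathbb E\sum_md_m^2$, $\;34L(L+\ln2)I_0\le40L^2I_0$, and $16ne^{-L}$. ∎

Now let $V=(V_1,\dots,V_M)$ be finite random variables, called *labels*. They may have any joint law with a binary matrix $R$. Let $\sigma$ be an independent uniform permutation of the users, used only in the analysis. Put

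$$Z_i=(\sigma,V_{\sigma(1)},\dots,V_{\sigma(n_i)}),\qquad0\le i\le J.$$

For $i<J$, define the potential

$$\Psi_i(V)=\frac M{2^i}H(Z_{i+1}|Z_i)+\sum_m\big[H(V_m|Z_i)+H(V_m|Z_{i+1})\big].$$

Since $n_{i+1}-n_i\le2^i$,

$$0\le\Psi_i(V)\le3\sum_mH(V_m).\tag{9}$$

When the law of $V$ is conditioned on an observation $O$, the expected decrease of $\Psi_i$ is

$$\Delta_i=\frac M{2^i}I(Z_{i+1};O|Z_i)+\sum_m\big[I(V_m;O|Z_i)+I(V_m;O|Z_{i+1})\big]\ge0.\tag{10}$$

Let each $\xi_{mk}\in\{0,1\}$ be a function of $V_m$. Define

$$\mu^i_{mk}=\mathbb E[\xi_{mk}|Z_i],\qquad v^i_{mk}=\mathbb E\big[\mu^i_{mk}(1-\mu^i_{mk})\big],\qquad\delta^i_{mk}=\mu^{i+1}_{mk}-\mu^i_{mk},$$

and $\rho_i=\sum_{m,k}\mathbb E[\delta^i_{mk}R(m,k)]$. Telescoping and Jensen's inequality give

$$\sum_{m,k}\operatorname{Cov}(\xi_{mk},R(m,k))=\sum_{i<J}\rho_i,\qquad\mathbb E|\delta^i_{mk}|\le\mathbb E|\xi_{mk}-\mu^i_{mk}|=2v^i_{mk}.\tag{11}$$

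**Lemma 4:** Let $(a,B,D)$ be independent of $(V,R,\sigma)$, where $a\in[K]^M$, $B$ is a uniform $2^i$-subset independent of $a$, and $D\subseteq B$. Let $O$ be as in (5), with $Y_m=R(m,a_m)$. Put

$$w_{mk}=\Pr(m\in D,\,a_m=k),\qquad\Gamma=\frac{2^i}M\sum_{(m,k):\,v^i_{mk}>0}\frac{v^i_{mk}}{w_{mk}}.$$

Then $\rho_i\le22L\sqrt{\Gamma\,(\Delta_i+Me^{-L})}$.

*Proof:* Assume $\Gamma<\infty$, and drop the superscript $i$. Pairs with $v_{mk}=0$ contribute nothing and are omitted from sums over $(m,k)$. Let $\chi_{mk}=\mathbf 1\{m\in D,a_m=k\}$ and $\nu_{mk}=\mathbb E[\mu^{i+1}_{mk}|Z_i,O]$.

The indicator $\chi_{mk}$ is independent of $(\delta_{mk},R)$, and $\chi_{mk}R(m,k)$ is a function of $O$. Hence

$$\rho_i=\sum_{m,k}\frac{\mathbb E[\chi_{mk}R(m,k)\delta_{mk}]}{w_{mk}}\le\sum_{m,k}\frac{\mathbb E[\chi_{mk}|\nu_{mk}-\mu_{mk}|]}{w_{mk}}.$$

By Jensen's inequality, independence and (11),

$$\mathbb E\big[\chi_{mk}\big(8\mu_{mk}(1-\mu_{mk})+2|\nu_{mk}-\mu_{mk}|\big)\big]\le12\,w_{mk}v_{mk}.$$

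Put $d_m=d(\nu_{m,a_m},\mu_{m,a_m})$. Inequality (7) and Cauchy–Schwarz yield

$$\rho_i\le\Big(12\sum_{m,k}\frac{v_{mk}}{w_{mk}}\Big)^{1/2}\Big(\mathbb E\sum_{m\in B}d_m^2\Big)^{1/2}.\tag{12}$$

Next, for any user $m$, let $\pi^j=\mathbb E[\xi_{m,a_m}|Z_j,O]$. Since $a_m$ is a function of $O$, data processing gives

$$\mathbb E\,d(\pi^j,\mu^j_{m,a_m})^2\le I(V_m;O|Z_j).$$

The pair $(\nu_{m,a_m},\pi^i)$ is the conditional mean of $(\mu^{i+1}_{m,a_m},\pi^{i+1})$ given $(Z_i,O)$. Joint convexity and the triangle inequality through $\pi^i$ therefore give

$$\mathbb E\,d_m^2\le2I(V_m;O|Z_{i+1})+2I(V_m;O|Z_i).$$

Apply Lemma 3 with $G=(Z_i,a)$, $W=Z_{i+1}$ and $f_m=\mu^{i+1}_{m,a_m}$. Because $a$ is part of $O$ and is independent of $Z_{i+1}$, we have $\mathbb E[f_m|G]=\mu_{m,a_m}$ and $I(W;O|G)=I(Z_{i+1};O|Z_i)$. Using $128\le40L^2$, we obtain

$$\mathbb E\sum_{m\in B}d_m^2\le40L^2\,\frac{2^i}M\,(\Delta_i+Me^{-L}).$$

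Substitute this in (12) and use $480\le22^2$. ∎

### D. REGRET ANALYSIS

**Theorem 1:** For every $\mathcal A$, $T$ and $S$, there is an admissible protocol without shared randomness such that

$$\mathfrak R_1(S)\le90L^3\sqrt{MKT(M+S)}.$$

*Proof:* Fix a prior and run Algorithms 1 and 2. Take as labels the benchmark trajectories $V_m=(X_{1,m},\dots,X_{T,m})$. A trajectory is described by its number of changes, its first relay, and a time and a relay for each change. Thus, under the prior,

$$\sum_mH(V_m)\le(M+S)\ln(KT)\le(M+S)L/2.\tag{13}$$

Consider a free slot $t$. Work under $P_t$, with $R=R_t$ and $\xi_{mk}=\mathbf 1\{X_{t,m}=k\}$. Given $m\in B$, the set $B\setminus m$ is a uniform $n_i$-subset of the other users. Conditioning on whole trajectories can only reduce the expected variance in (6). The conditional variance given $Z_i$ is zero when $Z_i$ reveals $V_m$. Therefore

$$w_{mk}\ge\frac{2^i}M\,v^i_{mk},\qquad\text{so}\qquad\Gamma\le MK.$$

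Let $\Delta_{t,i}$ be the quantity (10) for a level-$i$ report following slot $t$. By (11) and Lemma 4,

$$g_t^+\le22L\sum_{i<J}\sqrt{MK(\Delta_{t,i}+Me^{-L})}.$$

Such a report occurs with probability $1/(2J)$, and no other update increases $\Psi_i$ in expectation. From (9) and (13),

$$\mathbb E\sum_{t\text{ free}}\Delta_{t,i}\le3JL(M+S)\le3L^2(M+S).$$

Also $TMe^{-L}\le1$. Lemma 1 and Cauchy–Schwarz bound the expected regret by

$$S+44JL\sqrt{MKT\cdot4L^2(M+S)}\le89L^3\sqrt{MKT(M+S)},$$

where we used $S\le MT$. The minimax theorem gives a mixture of deterministic protocols with this bound for every $\omega$.

We remove the key by Newman's argument [22], as is also done in [10], [11]. Sample $2^\beta$ protocols from the mixture, where $\beta=\lceil\log_2(4(MKT)^3)\rceil\le3L$. Regret lies in $[-MT,MT]$. By Hoeffding's inequality, for each $\omega$ the average regret exceeds its mean by $1$ with probability at most $e^{-2MKT}$. There are at most $2^{MKT}K^{MT}\le4^{MKT}$ values of $\omega$. So some fixed list is good for all of them.

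The case $|\mathcal A|=1$ is trivial. Otherwise, fix two permitted assignments and a user at which they differ. In each of the first $\beta$ slots, this user speaks first and selects one of the two by a private fair coin. The others follow its selection. The resulting bits pick a protocol from the list, which is run on any remaining slots. Its guarantee applies after padding with zero rewards. The total extra regret is at most $3LM+1$, which the constant 90 absorbs. ∎

In the piecewise-stationary model of [1], with a known bound $\Upsilon<T$ on the number of breakpoints, take $S=M\Upsilon$. The regret against the best assignment of every slot is then at most $90L^3M\sqrt{K(\Upsilon+1)T}$, with no assumption on reward gaps.

## V. CS-aMAB: CHOICE SIGNALLING AGAINST A REACTIVE ENVIRONMENT

Algorithm 2 tends to repeat the preceding assignment, which a jammer could exploit. We now make the report assignment independent of the past. The price is that a user who has just tried a rare relay no longer has a better chance to report. We compensate by treating rare pairs separately, since their indicators have little entropy.

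The benchmark is now a single $X\in\mathcal A$. Put $Q=\lceil\log_2(KT)\rceil\le L$ and $\varepsilon_c=2^{-c}$ for $1\le c\le Q$. Under a law $P$, the pair $(m,k)$ has *class* $c$ if $\varepsilon_c<P(X_m=k)\le2\varepsilon_c$.

For a set $\mathcal C$ of pairs, define the labels $V^{\mathcal C}_m=(\mathbf 1\{X_m=k\})_{k:(m,k)\in\mathcal C}$. Classes change as the posterior moves, so we use the potential

$$F_c(P)=\min_{\mathcal C}\Big\{\sum_{i<J}\Psi_i(V^{\mathcal C})+6JL\varepsilon_c\,(MK-|\mathcal C|)\Big\}.\tag{14}$$

Taking $\mathcal C=\emptyset$ shows that $0\le F_c\le6JL\varepsilon_cMK$.

**Lemma 5:** Some minimizer in (14) contains every pair of class $c$.

*Proof:* The indicator of such a pair $(m,k)$ has entropy $h\le2\varepsilon_c\ln(e/\varepsilon_c)\le2L\varepsilon_c$. Add the pair to $\mathcal C$. Extra conditioning cannot increase entropy, so each sum $\sum_{m'}H(V_{m'}|Z_j)$ increases by at most $h$. The term $H(Z_{i+1}|Z_i)$ increases by at most $2^ih/M$, since $m$ is newly revealed with probability at most $2^i/M$. The total increase is at most $3Jh$, which is at most the decrease in the penalty. ∎

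We use the following theorem of Edmonds [23]. Let $f$ be a nondecreasing submodular function on the subsets of $B$, with $f(\emptyset)=0$. Let $u\ge0$ satisfy $\sum_{m\in U}u_m\le f(U)$ for all $U\subseteq B$. Then there is a random order of $B$ in which the expected increment of $f$ at each $m$ is at least $u_m$.

For $V=V^{\mathcal C}$, the chain rule gives $\sum_{m\in U}H(V_m|V_{B\setminus m})\le H(V_U)\le H(X_U)$. So there is a random order of $B$ with

$$\mathbb E_{\rm order}\,H(X_m\mid X_{\text{predecessors of }m})\ge H(V_m|V_{B\setminus m}),\qquad m\in B.\tag{15}$$

CS-aMAB is Algorithm 1 with the following subroutine.

> **Algorithm 3** Two-Draw Report Subroutine (all draws are shared)
>
> 1. Draw a uniform class $c$, a uniform level $i$ and a uniform set $B$ of $2^i$ users.
> 2. Choose $\mathcal C$ as in Lemma 5, by a fixed rule applied to the current posterior. Draw an order of $B$ satisfying (15).
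> 3. For each $m$ in that order, draw $k^0,k^1$ independently from the law under $p$ of coordinate $m$, given this slot's earlier announcements. User $m$ announces $k^{Y_m}$. Put $m$ in $D$ if $k^0\ne k^1$.
> 4. Complete the assignment by a conditional draw from $p$, and announce it.

**Theorem 2:** For every $\mathcal A$ and $T$, there is an admissible protocol with a secret shared key such that

$$\mathfrak R_2\le320L^5M\sqrt{KT}.$$

*Proof:* Fix a prior. Whatever $Y_m$ is, the announced and unannounced draws are independent samples from the same conditional law. So these draws, together with $B$, the order and the completion, are independent of $(\omega,a)$. The report assignment lies in $\mathcal A$, has law $p$, and is independent of $\omega$ given the record. This proves (4). As in Lemma 2, the new posterior is the law of $\omega$ given $O$.

Fix a free slot $t$, a class $c$ and a level $i$. Use $V=V^{\mathcal C}$ and $R=R_t$. Let $\xi_{mk}=\mathbf 1\{X_m=k\}$ for pairs of class $c$, and $\xi_{mk}=0$ otherwise. Put $e_m=\sum_kv^i_{mk}$ and $q_m=\Pr(m\in D\mid m\in B)$.

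For a law $\lambda$ on at most $K$ points, let $\gamma=1-\sum_k\lambda_k^2$. Then

$$\gamma\le H(\lambda)\le2L\gamma+e^{-L}.\tag{16}$$

The left inequality follows from $1-x\le\ln(1/x)$. For the right one, put $y=1-\max_k\lambda_k\le\gamma$. Then $H(\lambda)\le y\ln(e/y)+y\ln K$, and $y\ln(e/y)\le Ly+e^{-L}$.

Two independent draws from $\lambda$ differ with probability $\gamma$. Thus (15) and (16) give

$$e_m\le H(V_m|Z_i)\le\mathbb E_B\big[H(V_m|V_{B\setminus m})\mid m\in B\big]\le2Lq_m+e^{-L}.$$

By (11), a user with $e_m\le2e^{-L}$ contributes at most $4e^{-L}$ to $\rho_i$. Set the indicators of these users to zero at this level. Every other user has $q_m\ge e_m/(4L)$. Since $(B,D)$ is independent of $a$, its pairs of class $c$ satisfy $w_{mk}\ge\varepsilon_c(2^i/M)q_m$. Hence $\Gamma\le4LM/\varepsilon_c$.

A pair in no class has probability at most $1/(KT)$, so such pairs contribute at most $M/T$ to $g_t$ in total. Let $\Delta_{t,c,i}$ be the quantity (10) for a report of type $(c,i)$. Lemma 4 yields

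$$g_t^+\le\frac MT+4QJMe^{-L}+22L\sum_{c,i}\sqrt{\frac{4LM}{\varepsilon_c}\big(\Delta_{t,c,i}+Me^{-L}\big)}.\tag{17}$$

After an update, $F_c$ is at most the expression in (14) evaluated at the old minimizer. So $F_c$ never increases in expectation, and a report of type $(c,i)$ lowers it by at least $\Delta_{t,c,i}$ in expectation. Each type has probability $1/(2QJ)$. Therefore

$$\mathbb E\sum_{t\text{ free}}\sum_i\Delta_{t,c,i}\le2QJ\cdot6JL\varepsilon_cMK\le12L^4\varepsilon_cMK.$$

Also $TJMe^{-L}\le L\varepsilon_cM$, because $\varepsilon_c\ge1/(2KT)$. By Cauchy–Schwarz, class $c$ contributes at most

$$22L\sqrt{\frac{4LM}{\varepsilon_c}\cdot TJ\cdot13L^4\varepsilon_cMK}\le159L^4M\sqrt{KT}$$

to the expected sum of (17) over free slots. The first two terms of (17) sum to at most $M+L^2$. Sum over the $Q\le L$ classes, apply Lemma 1 with $S=0$, and use the minimax theorem. ∎

## VI. PERFORMANCE EVALUATION

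### A. OVERHEAD ANALYSIS

Both protocols send exactly the $M$ messages ⟨user, relay⟩ per slot used in [1]. Appending a reward bit to each message would let every user simulate a central controller. Our theorems show that the minimax rate does not need this payload, up to logarithms. They therefore also apply when users can merely sense who has taken which relay. Since the order is public, the timers can be spaced by the maximum propagation delay.

The cost is in computation and storage. The minimax mixture solves a finite but extremely large linear program.

### B. COMPARISON WITH A CENTRAL CONTROLLER

A central controller chooses $a_t$ and observes all $M$ resulting rewards. The following bound adapts the standard argument of [24].

**Theorem 3:** Let $M\le K$, and let $\mathcal A$ be the set of one-to-one assignments. Every central controller has

$$\mathfrak R_1(S)\ge\frac1{256}\min\big\{MT,\sqrt{MKT(M+S)}\big\}.$$

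The case $S=0$ also bounds $\mathfrak R_2$ from below.

*Proof:* Use $N=1+\lfloor S/M\rfloor\le T$ phases of length $\tau=\lfloor T/N\rfloor$, followed by zero rewards. Put $M'=\lceil M/2\rceil$, $K'=K-M'+1\ge\max\{2,K/2\}$ and $\alpha=\frac18\min\{1,\sqrt{K'/\tau}\}$.

In each phase, draw an independent uniform benchmark $x\in\mathcal A$. The rewards are independent Bernoulli variables. Their mean is $1/2+\alpha$ on the pairs $(m,x_m)$ with $m\le M'$, and $1/2$ elsewhere.

Fix a phase and a user $m\le M'$. Condition on the earlier phases and on $x_j$ for all other $j\le M'$. Then $x_m$ is uniform on $K'$ relays. Let $N_k$ count the uses of relay $k$ by user $m$ in this phase. Let $\mathbb E_k$ refer to $x_m=k$, and $\mathbb E_0$ to the model without this user's bonus.

The divergence of model $0$ from model $k$ is at most $4\alpha^2\mathbb E_0N_k$. Pinsker's inequality gives $\mathbb E_kN_k\le\mathbb E_0N_k+\tau\alpha\sqrt{2\mathbb E_0N_k}$. The average over the $K'$ relays is at most

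$$\tau/K'+\tau\alpha\sqrt{2\tau/K'}\le3\tau/4.$$

The other users have zero expected regret, so the total is at least $M'N\tau\alpha/4\ge MT\alpha/16$. Finally, $K'/\tau\ge KN/(2T)\ge K(M+S)/(4MT)$. ∎

Regret never exceeds $MT$. For one-to-one assignments, Theorems 1 and 3 therefore determine the minimax regret of the announcement interface within a factor $O(L^3)$, for all $M\le K$, $T$ and $S$.

### C. THE ROLE OF THE TIMERS

**Proposition 1:** Let $M=K=2$, with one-to-one assignments.

(a) If user 1 always speaks first, or if the users announce simultaneously, every admissible protocol has $\mathfrak R_1(0)\ge T/2$, even with a key.

(b) The greedy UCB timers of [1] have regret at least $0.7(T-1-200\ln T)$ on some constant reward matrix.

*Proof:* (a) Give user 1 reward 0 everywhere. Give user 2 reward 1 on one fixed relay and 0 on the other, which defines two instances. Fix the key and all coins. If the past announcements agree in the two instances, then user 1 makes the same choice in both, and admissibility determines the choice of user 2. By induction the assignments always agree, so the two regrets sum to $T$.

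(b) Let the rows of the matrix be $(0.9,0.8)$ and $(0.8,0)$. The crossed assignment earns $1.6$ and the other earns $0.9$. A pair used $n$ times has index equal to its mean plus $\sqrt{2\ln t/n}$, and the largest index is served first. After initialization, the crossed assignment is chosen only if $0.8+\sqrt{2\ln t/n}\ge0.9$, where $n$ counts its earlier uses. It is therefore used at most $1+200\ln T$ times. ∎

Part (b) shows that the logarithmic bound of [1, Thm. 1] cannot hold in general when the benchmark is the maximum-weight assignment.

## VII. CONCLUSIONS

For one-to-one relay selection with oblivious rewards, one announcement per user per slot suffices for the centralized minimax tracking regret, up to logarithms. The upper bound holds under any joint constraint on the users' choices. With a secret key, it extends to reactive environments and a fixed benchmark. In both protocols the timers only vary the speaking order, and the relay choices carry the information.

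The results assume reliable broadcasts and known $T$ and $S$. We leave open a polynomial-time protocol with the same rate for matchings, optimal tracking in reactive environments, and whether Theorem 2 needs its key.
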